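# Limits of gradual change point estimation when no rate for the error dependence is known

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose that a continuous regression function vanishes up to an unknown point, is non-zero just after it, and is observed at equidistant design points with centered stationary errors of finite variance. Threshold estimators of this gradual change point use a known rate for the error averages. We determine what arbitrary, possibly randomized, estimators can achieve without such a rate. For strongly mixing errors, and regression functions that may return to zero, a guaranteed asymptotic probability $p(\vartheta)$ of locating a change at $\vartheta$ must satisfy $p(\vartheta)+\int_0^\vartheta p(s)s^{-1}ds\le1$. If the change point lies in a known interval $[a,b]\subset(0,1)$, the best guarantee is exactly $1/(1+\log(b/a))$, and an explicit estimator attains it. For Bernoulli shift errors, no estimator has a smaller worst-case asymptotic mean absolute error than the constant $(a+b)/2$, even if the regression function is convex and piecewise linear. Both results hold for every family of decay rates that has no common majorant tending to zero. For all other families a threshold estimator is consistent.

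## 1 Introduction

We study how far the estimation method of Hušková, Neumeyer and Selk (2026), abbreviated HNS, can be extended. Their parameter $\vartheta_0$ is the largest minimizer of an objective function $M$ that is zero on $[0,\vartheta_0]$ and increases afterwards. Given an empirical version $M_n$, they use

$$\hat\vartheta_n=\int_0^1 I\{M_n(\vartheta)\le t_n\}\,d\vartheta. \tag{1.1}$$

Their Theorem 2.1 gives consistency if $t_n\to0$ and $\mathbb P(\sup_\vartheta|M_n(\vartheta)-M(\vartheta)|>t_n)\to0$. They apply it to gradual changes of a regression function with independent errors, and they name time series as a further application.

The classical argmin theorem needs no rate for the uniform convergence of $M_n$, so it covers ergodic data. To compute (1.1), one must know an upper bound for that rate. One may hope to remove this requirement by estimating $t_n$, or by using a different estimator. We show that this is impossible and compute what remains achievable.

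We work with an equidistant design and stationary errors of finite variance, and we allow randomized estimators. Let $\vartheta_0\in[a,b]\subset(0,1)$. If the errors are only known to be strongly mixing, and the regression function may return to zero as in HNS, the best asymptotic probability of locating $\vartheta_0$ that can be guaranteed is

$$\frac{1}{1+\log(b/a)}.$$

It is attained by (1.1) with a new objective function and a random threshold. If the errors are only known to be a Bernoulli shift, this probability is zero, even for convex piecewise linear regression functions. In both lower bounds the regression function and the error law do not change with $n$.

For gradual changes with Gaussian errors, minimax rates were derived by Raimondo (1998) and Goldenshluger, Tsybakov and Zeevi (2006). Mallik, Banerjee and Sen (2013) treat independent and short-range dependent errors. Vogt and Dette (2015) use an estimator of the form (1.1) with a data-driven threshold, assuming geometrically decaying mixing coefficients. Tests for gradual changes in functional time series are studied by Kirch, Ranošová and Wendler (2026).

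The closest work without dependence rates concerns ergodic processes. A single abrupt change that is known to exist can be located consistently, but its existence cannot be tested; see Ryabko (2010, 2019). Adams and Nobel (1998) show that there is no universally consistent density estimator. In our problem the change is known to exist and has a known order. Moreover, we obtain exact optimal probabilities and risks in addition to inconsistency. We are not aware of earlier results of this kind for change points.

Several ideas come from other fields. Our random threshold follows the randomized rules for the secretary problem with an unknown number of candidates (Abdel-Hamid, Bather and Trustrum, 1982; Hill and Krengel, 1991). Inequality (4.1) is a continuous analogue of the constraints on secretary rules in Buchbinder, Jain and Singh (2014). Here it is proved for estimators that see the whole sample. Lemma A.2 adapts the locking argument of Blum and Blum (1975) and is related to the topological arguments of Dembo and Peres (1994). The use of Ramsey's theorem to make a procedure depend only on order is taken from Moran, Snir and Manber (1985).

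Section 2 introduces the model and treats the case of a common rate. Section 3 defines the new estimator. Section 4 contains the lower bounds and the optimality results. All proofs are collected in the appendix.

## 2 Model and estimation with a deterministic threshold

We observe

$$Y_{i,n}=m(i/n)+\varepsilon_i,\qquad i=1,\dots,n,$$

where $(\varepsilon_i)_{i\in\mathbb Z}$ is strictly stationary and centered with finite variance. An estimator $\hat\vartheta_n$ is a measurable $[0,1]$-valued function of the observations and of an independent random variable.

Let $\mathcal M$ be the class of continuous $m:[0,1]\to\mathbb R$ that vanish on $[0,\vartheta_0]$ and have no zero in $(\vartheta_0,\vartheta_0+\Delta)$, for some $\vartheta_0\in(0,1)$ and $\Delta>0$. For the lower bounds we fix a known $q\ge1$ and use two subclasses.

- $\mathcal M_q^+$ consists of the functions $m(x)=g(x)(x-\vartheta_0)_+^q$ with $g\ge0$ Lipschitz and $g(\vartheta_0)>0$. These are the functions of methods (4) and (5) in HNS.
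- $\mathcal M_q^\cup$ consists of the non-empty finite sums $\sum_kc_k(x-s_k)_+^q$ with $c_k>0$ and $s_k\in(0,1)$. These functions are convex and non-decreasing, and piecewise linear if $q=1$.

We have $\mathcal M_q^\cup\subset\mathcal M_q^+\subset\mathcal M$.

We use three dependence coefficients. The strong mixing coefficient $\alpha(k)$ is the supremum of $|\mathbb P(A\cap B)-\mathbb P(A)\mathbb P(B)|$ over $A\in\sigma(\varepsilon_i:i\le0)$ and $B\in\sigma(\varepsilon_i:i\ge k)$. The coefficient $\beta(k)\ge\alpha(k)$ is the total variation distance between the joint law of $(\varepsilon_i)_{i\le0}$ and $(\varepsilon_i)_{i\ge k}$ and the product of their laws. For a Bernoulli shift $\varepsilon_i=G(U_i,U_{i-1},\dots)$ with iid random elements $U_i$, let

$$\gamma(k)=\|\varepsilon_0-E[\varepsilon_0\mid U_0,\dots,U_{-k+1}]\|_2.$$

Prior knowledge about the dependence is described by a non-empty set $\mathcal R$ of positive non-increasing sequences that tend to zero. Let $\mathcal E_\alpha(\mathcal R)$ be the class of errors with $\alpha(k)=O(\rho_k)$ for some $\rho\in\mathcal R$. Define $\mathcal E_\beta(\mathcal R)$ and $\mathcal E_\gamma(\mathcal R)$ in the same way. We call $\mathcal R$ *dominated* if there is a positive sequence $\rho_k^*\to0$ with $\rho_k=O(\rho_k^*)$ for every $\rho\in\mathcal R$.

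**Example 2.1.** (1) The set of all polynomial rates is dominated by $1/\log(k+1)$.

(2) The set of all rates is not dominated. It gives all strongly mixing errors, all $\beta$-mixing errors and all Bernoulli shifts, respectively.

(3) The set of rates with $\rho_k\le e^{-k}$ for infinitely many $k$ is not dominated either. Given $\rho^*$, choose $1=k_1<k_2<\dots$ with $\rho^*_{k_{j+1}-1}\le e^{-k_j}/j$, and put $\rho_k=e^{-k_j}$ for $k_j\le k<k_{j+1}$.

In the dominated case the method of HNS carries over by standard arguments.

**Proposition 2.2.** *Let $\mathcal R$ be dominated and $M_n(\vartheta)=\max_{0\le k\le n\vartheta}|n^{-1}\sum_{i=1}^kY_{i,n}|$. There is a sequence $t_n\to0$, depending only on $\mathcal R$, such that (1.1) is consistent for all $m\in\mathcal M$ and all errors in $\mathcal E_\alpha(\mathcal R)\cup\mathcal E_\gamma(\mathcal R)$.*

For the remaining case we need a notion of partial consistency.

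**Definition 2.3.** Let $p:(0,1)\to[0,1]$ be measurable. An estimator *attains* $p$ on a class $\mathcal M'\times\mathcal E'$ if

$$\liminf_{n\to\infty}\mathbb P(|\hat\vartheta_n-\vartheta_0|\le\delta)\ge p(\vartheta_0)$$

for every $m\in\mathcal M'$, every error sequence in $\mathcal E'$ and every $\delta>0$.

Consistency is the case $p\equiv1$. The definition requires no uniformity in $m$ or in the error law.

## 3 Estimation with a data-driven threshold

Call a set of $l$ consecutive indices a *run* if the average of the $Y_{i,n}$ over this set has absolute value at least $l/n$. Define

$$M_n^\circ(\vartheta)=\max\big\{l/n:\ \{1,\dots,\lfloor n\vartheta\rfloor\}\text{ contains a run of length }l\big\},\qquad\max\emptyset=0.$$

This is a non-decreasing right-continuous step function. Before the change all runs have length $o_{\mathbb P}(n)$, however slowly the error averages converge. The change produces a run of length of order $n$.

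Let $\mathcal A=\bigcup_{i=1}^d(s_i,s_i']$ with $0<s_1<s_1'\le s_2<\dots<s_d'\le1$. Define $\hat\vartheta_n^{\mathcal A}$ as the first jump point of $M_n^\circ$ in $\mathcal A$, and as $1$ if there is none. In particular,

$$\hat\vartheta_n^{(s,1]}=\int_0^1I\{M_n^\circ(\vartheta)\le M_n^\circ(s)\}\,d\vartheta, \tag{3.1}$$

which is (1.1) with the threshold $t_n=M_n^\circ(s)$.

**Theorem 3.1.** *Let $m\in\mathcal M$ and $\alpha(k)\to0$. If $\vartheta_0\in[s_i,s_i')$ for some $i$, then for every $\delta>0$*

$$\liminf_{n\to\infty}\mathbb P\big(|\hat\vartheta_n^{\mathcal A}-\vartheta_0|\le\delta\big)\ge\exp\Big(-\int_{\mathcal A\cap(0,\vartheta_0]}\frac{ds}{s}\Big).$$

**Remark 3.2.** The estimator (3.1) thus attains $p(\vartheta)=(s/\vartheta)I\{\vartheta\ge s\}$. The value $s/\vartheta_0$ reflects the chance that a longest run before the change lies in $[0,s]$. For the approximate uniformity of the location of a maximum under mixing, see Samorodnitsky and Shen (2013).

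## 4 Lower bounds and optimality without a common rate

### 4.1 Mixing errors

**Theorem 4.1.** *(a) Assume that $\mathcal R$ is not dominated. If some estimator attains $p$ on $\mathcal M_q^+\times\mathcal E_\beta(\mathcal R)$, then*

$$p(\vartheta)+\int_0^\vartheta\frac{p(s)}{s}\,ds\le1\qquad\text{for all }\vartheta\in(0,1). \tag{4.1}$$

*(b) Let $p$ satisfy (4.1), be continuous on $[a,b]\subset(0,1)$ and vanish outside $[a,b]$. For every $\eta>0$ there is an estimator that attains $(p-\eta)_+$ on $\mathcal M\times\mathcal E_\alpha(\mathcal R)$, for all $\mathcal R$.*

The function in Remark 3.2 gives equality in (4.1) for every $\vartheta\ge s$. For constant $p$, the loss $\eta$ in part (b) can be avoided.

**Corollary 4.2.** *Let $0<a<b<1$ and $p^*=1/(1+\log(b/a))$. Let $S$ be independent of the data, with mass $p^*$ at $a$ and density $p^*/s$ on $(a,b]$. Then $\hat\vartheta_n^{(S,1]}$ attains $p^*I_{[a,b]}$ for all $m\in\mathcal M$ and all strongly mixing errors. If $\mathcal R$ is not dominated, no estimator attains $cI_{[a,b]}$ with $c>p^*$, even on $\mathcal M_q^+\times\mathcal E_\beta(\mathcal R)$.*

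For $[a,b]=[1/4,3/4]$ the optimal probability is $1/(1+\log3)\approx0.477$. It tends to zero as $a\to0$.

### 4.2 Bernoulli shift errors

For Bernoulli shifts, every asymptotic risk guarantee is matched almost everywhere by a guess that ignores the data.

**Theorem 4.3.** *Assume that $\mathcal R$ is not dominated. Let $L:[0,1]^2\to[0,1]$ be continuous and $R:(0,1)\to[0,1]$ measurable. Suppose that an estimator satisfies*

$$\limsup_{n\to\infty}E[L(\hat\vartheta_n,\vartheta_0)]\le R(\vartheta_0)$$

*for all $m\in\mathcal M_q^\cup$ and all errors in $\mathcal E_\gamma(\mathcal R)$. Then there is a probability measure $\mu$ on $[0,1]$ such that*

$$\int L(x,\vartheta)\,\mu(dx)\le R(\vartheta)$$

*at every Lebesgue point $\vartheta$ of $R$, and hence almost everywhere.*

**Corollary 4.4.** *Assume that $\mathcal R$ is not dominated.*

*(a) Every function attained on $\mathcal M_q^\cup\times\mathcal E_\gamma(\mathcal R)$ is zero almost everywhere.*

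*(b) For $0<a<b<1$,*

$$\inf_{(\hat\vartheta_n)}\ \sup_{m\in\mathcal M_q^\cup:\ \vartheta_0\in[a,b]}\ \sup_{\varepsilon\in\mathcal E_\gamma(\mathcal R)}\ \limsup_{n\to\infty}E|\hat\vartheta_n-\vartheta_0|=\frac{b-a}{2}.$$

**Remark 4.5.** In the setting of Theorem 4.3, consider the objective function $n^{-1}\sum_{i\le n\vartheta}Y_{i,n}$ of method (1) in HNS. By the ergodic theorem it converges uniformly, almost surely, to $M(\vartheta)=\int_0^\vartheta m(x)\,dx$. This $M$ satisfies the assumptions of their Theorem 2.1. Hence the known sequence $t_n$ in that theorem cannot be replaced by mere uniform convergence, whichever function of $M_n$ is used as the estimator.

**Remark 4.6.** The proofs of Theorems 4.1(a) and 4.3 only use errors of the form $\xi_i+\zeta_i$. Here the $\xi_i$ are iid standard normal, and $\zeta$ is an independent stationary sequence bounded by an arbitrarily small prescribed constant.

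### 4.3 Comparison of the error classes

Table 1 collects the results. In each error class, a consistent estimator exists only if an estimator of the form (1.1) with a deterministic threshold is already consistent.

| errors | $\mathcal R$ dominated | $\mathcal R$ not dominated |
|---|---|---|
| $\mathcal E_\alpha(\mathcal R)$ or $\mathcal E_\beta(\mathcal R)$ | $1$ | $1/(1+\log(b/a))$ |
| $\mathcal E_\gamma(\mathcal R)$ | $1$ | $0$ |

*Table 1: The largest $c$ for which $cI_{[a,b]}$ is attained, for the regression class $\mathcal M$ or $\mathcal M_q^+$.*

## 5 Concluding remarks

The known rate in the method of HNS is a requirement of the estimation problem itself. Without it, strong mixing still allows the change to be located with an explicit positive probability, whereas the Bernoulli shift property gives no guarantee beyond guessing.

The lower bounds show failure along a subsequence of sample sizes, and the unfavourable error law depends on the estimator. Theorem 4.1(a) uses regression functions that return to zero, and we make no such claim for monotone functions under mixing. We leave open the optimal mean absolute error under mixing, and whether randomization is needed in Corollary 4.2.

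## A Proofs

### A.1 Proof of Proposition 2.2

Let $\bar\varepsilon_l=l^{-1}\sum_{i=1}^l\varepsilon_i$. For mixing errors, truncate at level $T$. The covariances of the truncated variables are bounded in absolute value by $4T^2\alpha(k)$, so

$$E|\bar\varepsilon_l|\le\frac{2E\varepsilon_0^2}{T}+T\Big(\frac1l+\frac8l\sum_{k=1}^l\alpha(k)\Big)^{1/2}.$$

With $v_l=l^{-1}(1+\sum_{k\le l}\rho_k^*)$ and $T=v_l^{-1/4}$, this is $O(v_l^{1/4})$.

For Bernoulli shifts, the variables $E[\varepsilon_i\mid U_i,\dots,U_{i-k+1}]$ are independent at lags of at least $k$. Hence $E|\bar\varepsilon_l|\le\gamma(k)+\|\varepsilon_0\|_2(2k/l)^{1/2}$, and we take $k=\lceil\sqrt l\rceil$.

In both cases $E|\bar\varepsilon_l|=O(e_l)$ for one sequence $e_l\to0$ that depends only on $\rho^*$. Splitting partial sums into blocks of length $l=\lceil n^{1/4}\rceil$ gives

$$E\max_{k\le n}\Big|\frac1n\sum_{i=1}^k\varepsilon_i\Big|\le E|\bar\varepsilon_l|+\frac lnE\max_{i\le n}|\varepsilon_i|=O(e_l+n^{-1/4}).$$

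Put $t_n=(e_l+n^{-1/4})^{1/2}$. Then $\mathbb P(M_n(\vartheta_0)\le t_n)\to1$. For small $\delta>0$ we have $M_n(\vartheta_0+\delta)\ge|\int_{\vartheta_0}^{\vartheta_0+\delta}m(x)\,dx|-o_{\mathbb P}(1)$, and the integral is non-zero. Since $M_n$ is non-decreasing, $\mathbb P(\vartheta_0\le\hat\vartheta_n\le\vartheta_0+\delta)\to1$. $\square$

### A.2 Proof of Theorem 3.1

**Lemma A.1.** *Let $\alpha(k)\to0$ and fix $h$. For each $n$, take $h$ integer intervals of equal size whose mutual distances are at least $g_n\to\infty$. Let $V_1,\dots,V_h$ result from applying one measurable function, which may depend on $n$, to the errors in these intervals. Then there are variables $W_1,\dots,W_h$ such that $V_i>V_j$ implies $W_i\ge W_j$, and $(W_1,\dots,W_h)$ converges in distribution to a vector of independent uniform variables.*

*Proof.* Let $F$ be the common distribution function of the $V_j$, and let $U_1',\dots,U_h'$ be uniform on $[0,1]$, independent of each other and of the errors. The variables

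$$W_j=F(V_j-)+U_j'\big(F(V_j)-F(V_j-)\big)$$

are uniform and have the order property. Conditioning on the $U_j'$ and applying the definition of $\alpha$ repeatedly, we get

$$|\mathbb P(W_1\le x_1,\dots,W_h\le x_h)-x_1\cdots x_h|\le(h-1)\alpha(g_n)\to0$$

for all $x_1,\dots,x_h\in[0,1]$. $\square$

For an interval $I$, let $V(I)$ be $1/n$ times the length of the longest run in $I\cap\mathbb Z$, with runs computed from the errors $\varepsilon_i$. Then $M_n^\circ(\vartheta)=V((0,n\vartheta])$ for $\vartheta\le\vartheta_0$.

*A jump just after the change.* A run of length at least $cn$ has a sum of absolute value at least $c^2n$. Strong mixing implies ergodicity, so $\max_{k\le n}|\sum_{i=1}^k\varepsilon_i|=o_{\mathbb P}(n)$. Hence

$$V((0,n])=o_{\mathbb P}(1). \tag{A.1}$$

We may take $\delta$ so small that $(\vartheta_0,\vartheta_0+\delta]\subset\mathcal A$. For some $c>0$, this interval contains an interval of length $c$ on which $m\ge2c$ throughout or $m\le-2c$ throughout. Thus $\mathbb P(M_n^\circ(\vartheta_0+\delta)\ge c/2)\to1$. By (A.1), $M_n^\circ$ has a jump in $(\vartheta_0,\vartheta_0+\delta]$ with probability tending to one.

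*Jumps before the change.* If $\mathcal A\cap(0,\vartheta_0]$ is empty, we are done. Otherwise write this set again as $\bigcup_i(s_i,s_i']$. It remains to show

$$\limsup_n\mathbb P\big(V((0,ns_i'])>V((0,ns_i])\text{ for some }i\big)\le1-\prod_i\frac{s_i}{s_i'}. \tag{A.2}$$

Fix a large integer $k$, let $g=\lceil n/k^2\rceil$, and put

$$I_j=((j-1)kg,(jk-1)g],\qquad G_j=((jk-2)g,(jk+1)g],\qquad j=1,\dots,k.$$

Every set of at most $g$ consecutive integers in $(0,n]$ lies in some $I_j$ or some $G_j$. By (A.1), with probability tending to one this applies to all runs in $(0,n]$.

For large $n$, the intervals $((4l-4)g,(4l-1)g]$ with $1\le l\le k^2s_1/4$ lie in $(0,ns_1]$. They have the same size as $G_j$, and all but at most two have distance at least $g$ from $G_j$. Lemma A.1 and the portmanteau theorem for closed sets give

$$\limsup_n\mathbb P\big(V(G_j)>V((0,ns_1])\text{ for some }j\big)\le\frac{k}{\lfloor k^2s_1/4\rfloor-1}=O(1/k).$$

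Let $a_i=\lfloor ks_i\rfloor$ and $b_i=\lceil ks_i'\rceil$. For large $n$ we have $I_j\subset(0,ns_i]$ if $j\le a_i$, and $I_j\cap(0,ns_i']=\emptyset$ if $j>b_i$. Outside the two exceptional events above, the event in (A.2) therefore implies

$$\max_{a_i<j\le b_i}V(I_j)>\max_{j\le a_i}V(I_j)\quad\text{for some }i.$$

By Lemma A.1, the upper limit of the probability of this event is at most the probability that an iid uniform sequence has a record at an index in $\bigcup_i(a_i,b_i]$. Records occur independently, with probability $1/j$ at index $j$ (Rényi, 1962). The left side of (A.2) is thus at most $1-\prod_ia_i/b_i+O(1/k)$. Let $k\to\infty$. $\square$

### A.3 Auxiliary lemmas for the lower bounds

A *layer* of range $K$ is a bounded centered sequence $\zeta_i=G(U_i,\dots,U_{i-K+1})$ with iid $U_i$. Its *cost* is

- $\|\zeta_0\|_\infty+\beta_\zeta(1)$ in the proof of Theorem 4.1(a), where $\beta_\zeta$ is the $\beta$-coefficient of $\zeta$;
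- $\|\zeta_0\|_\infty$ in the proof of Theorem 4.3.

A *list* $\mathbf y$ is a finite or infinite sequence of layers, driven by independent innovations, with finite total cost $c(\mathbf y)$. Let $\varepsilon^{\mathbf y}$ be the sum of its layers and of an independent iid standard normal sequence $\xi$. This is a centered Bernoulli shift with finite variance.

Let $c_k(\mathbf y)$ be the total cost of the layers with range greater than $k$. Layers of range at most $k$ contribute nothing to $\gamma(k)$ or $\beta(k)$. Hence $\gamma(k)\le c_k(\mathbf y)$. For the first cost we also have $\beta(k)\le c_k(\mathbf y)$, because total variation distance is subadditive over product measures. We call $\mathbf y$ *admissible* if $c_k(\mathbf y)=O(\rho_k)$ for some $\rho\in\mathcal R$. Then $\varepsilon^{\mathbf y}$ belongs to the error class of the respective theorem.

For a finite list $\mathbf z$, let $\mathcal B(\mathbf z,r)$ be the set of lists that begin with $\mathbf z$ and have cost less than $c(\mathbf z)+r$. A sequence of real functions $F_n$ on lists is *regular* if

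$$|F_n(\mathbf y)-F_n(\mathbf z)|\le\sqrt n\,\big(c(\mathbf y)-c(\mathbf z)\big)\quad\text{whenever }\mathbf y\text{ begins with }\mathbf z.$$

Let $f$ be a random function that is independent of the errors and of the randomization. Write $\hat\vartheta_n[f,\mathbf y]$ for the estimator computed from the data $f(i/n)+\varepsilon_i^{\mathbf y}$. The expectation of any $[0,1]$-valued function of $\hat\vartheta_n[f,\mathbf y]$ and of the variables defining $f$ is regular. To see this, condition on everything except $\xi$. The data under $\mathbf y$ and $\mathbf z$ are then normal vectors with identity covariance. Their total variation distance is at most the Euclidean distance of their means, which is at most $\sqrt n(c(\mathbf y)-c(\mathbf z))$. Regularity is preserved by changing sign, adding constants and taking finite maxima.

The next lemma turns a guarantee for each fixed error law into a locally uniform one.

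**Lemma A.2.** *Assume that $\mathcal R$ is not dominated. Let $\mathbf z$ be a finite list and $r,\eta>0$. Let $(F_n)$ be regular, with $\limsup_nF_n(\mathbf y)\le0$ for every admissible $\mathbf y\in\mathcal B(\mathbf z,r)$. Then there are a finite list $\mathbf z^*\in\mathcal B(\mathbf z,r)$, a number $r^*\in(0,r]$ and an integer $n^*$ such that*

$$F_n(\mathbf y)\le\eta\quad\text{for all }n\ge n^*\text{ and all finite }\mathbf y\in\mathcal B(\mathbf z^*,r^*).$$

*Proof.* Suppose not, and fix $s_0\in\mathbb N$ with $2^{-s_0}<r$. For each finite $\mathbf y\in\mathcal B(\mathbf z,r)$ and each integer $s>s_0$, we can then select a finite list $\mathbf y[s]\in\mathcal B(\mathbf y,2^{-s})$ and an integer $n(\mathbf y,s)\ge s$ with $F_{n(\mathbf y,s)}(\mathbf y[s])>\eta$.

For integers $s_0<s_1<\dots<s_j$, the iterated list $\mathbf z[s_1]\cdots[s_j]$ is well defined, since the added cost stays below $2^{-s_0}$. Only finitely many such index sequences end in a given $s$. Choose strictly increasing integers $K_s$ such that $K_s$ bounds the ranges of all layers in the corresponding lists.

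There is a $\rho\in\mathcal R$ with $\rho_{K_s}\ge2^{-s}$ for all $s$ in an infinite set $\mathcal S$. Otherwise $\mathcal R$ would be dominated by the sequence that equals $2^{-s}$ on $[K_s,K_{s+1})$.

Put $\mathbf y_0=\mathbf z$. Choose $s_1<s_2<\dots$ in $\mathcal S$ recursively, with $\mathbf y_j=\mathbf y_{j-1}[s_j]$ and $n_j=n(\mathbf y_{j-1},s_j)$, such that

$$2^{1-s_{j+1}}\sqrt{n_j}\le\eta/2.$$

Let $\mathbf y_\infty\in\mathcal B(\mathbf z,r)$ be the union of the lists $\mathbf y_j$. Its cost exceeds that of $\mathbf y_j$ by at most $2^{1-s_{j+1}}$. Regularity gives $F_{n_j}(\mathbf y_\infty)>\eta/2$ for all $j$, and $n_j\to\infty$.

For $k\ge K_{s_1}$, let $j$ be the smallest index with $K_{s_j}>k$. All layers of $\mathbf y_{j-1}$ have range at most $k$, so

$$c_k(\mathbf y_\infty)\le2^{1-s_j}\le2\rho_{K_{s_j}}\le2\rho_k.$$

Thus $\mathbf y_\infty$ is admissible, which contradicts the assumption on $F_n$. $\square$

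*Iteration of Lemma A.2.* Fix $N$ and $\eta$. Start with the empty list $\mathbf z_{-1}$ and any $r_{-1}>0$. At stage $j=0,\dots,N$, put $u_j=r_{j-1}/4$. Choose a regular sequence $(F_{j,n})_n$, which may depend on $u_0,\dots,u_j$, whose upper limit is non-positive on admissible lists. Apply Lemma A.2 to $\mathcal B(\mathbf z_{j-1},u_j)$, and call the result $(\mathbf z_j,r_j,n_j)$.

For $n\ge\max_jn_j$ and every $j$ we then have

$$F_{j,n}(\mathbf y)\le\eta\quad\text{if }\mathbf y\text{ is finite, begins with }\mathbf z_N\text{, and }c(\mathbf y)-c(\mathbf z_N)\le\sum_{k=j+1}^Nu_k. \tag{A.3}$$

Indeed, $u_{k+1}\le u_k/4$ gives $c(\mathbf y)-c(\mathbf z_j)\le2\sum_{k>j}u_k\le2r_j/3$. All lists used have cost less than $r_{-1}$, which yields Remark 4.6.

**Lemma A.3.** *Let $(Z_i)$ be stationary and centered with $|Z_i|\le u$. For all $n$ and $\eta>0$ there is a layer $\zeta$ with $|\zeta_i|\le u$ such that the laws of $(\zeta_1,\dots,\zeta_n)$ and $(Z_1,\dots,Z_n)$ have total variation distance at most $\eta$.*

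*Proof.* Let $U_j=(V_j,Z^{(j)})$ be iid, where $V_j$ is uniform on $[0,1]$ and $Z^{(j)}$ is an independent copy of the whole sequence $Z$. Let $\sigma(i)$ maximize $V_j$ over $i-K<j\le i$, and put $\zeta_i=Z^{(\sigma(i))}_{i-\sigma(i)}$. This is a layer of range $K$.

With probability at least $(K-n+1)/(K+n-1)$ we have $\sigma(1)=\dots=\sigma(n)$. Given the $V_j$, on this event $(\zeta_1,\dots,\zeta_n)$ has the law of $(Z_1,\dots,Z_n)$. Take $K$ large. $\square$

### A.4 Proof of Theorem 4.1 and Corollary 4.2

*Part (a).* We construct one data set that can be split into signal and error in $N+1$ ways. Fix $\vartheta\in(0,1)$, $\delta\in(0,\vartheta/2)$, $\lambda\in(0,1)$, $N\in\mathbb N$ and $\eta>0$. Let $\chi(x)=x^q(1-x)^q$ on $[0,1]$ and $\chi=0$ elsewhere. Let $\Pi_k,\Pi_k'$, $k=1,\dots,N$, be independent Poisson processes on $\mathbb R$ with intensities $\lambda$ and $\lambda\delta/2$, respectively.

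*Step 1: the layers.* We run the iteration of Section A.3. Once $u_k$ is known, for $k\ge1$, put $w_k=\min(\delta,u_k/8)$ and

$$Z_k^+(x)=\max_{T\in\Pi_k}\chi\Big(\frac{x-T}{w_k}\Big),\qquad Z_k^-(x)=I\{\Pi_k'\cap(x-w_k,x]\ne\emptyset\},$$

$$Z_k=\frac{u_k}{2(1+\kappa_k)}\,(Z_k^+-\kappa_kZ_k^-),\qquad\kappa_k=\frac{EZ_k^+(0)}{EZ_k^-(0)}.$$

The process $Z_k$ is stationary, centered and bounded by $u_k/2$. For every $n$, the sequence $(Z_k(i/n))_i$ is a layer. Its innovations are the Poisson configurations in $((i-1)/n,i/n]$, shifted by $-i/n$.

When computing $(Z_k(i/n))_{i\ge1}$, replace both configurations in $(-w_k,0]$ by independent copies. The result has the same law and is independent of $(Z_k(i/n))_{i\le0}$. It differs from the original with probability at most $4w_k$. So the layer has $\beta(1)\le4w_k$, and its cost is at most $u_k$ for every $n$.

*Step 2: the signals.* On $[0,1]$ define

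$$f_j(x)=(x-\vartheta)_+^q+\sum_{k=1}^jZ_k(x),\qquad j=0,\dots,N.$$

Let $A_0$ be the sure event and $\tau_0=\vartheta$. For $j\ge1$, let $A_j$ be the event that

- $\Pi_j$ has a point $\tau_j\in(0,\vartheta-2\delta)$,
- $\Pi_1\cup\dots\cup\Pi_j$ has no other point in $[-\delta,\tau_j+2\delta]$, and
- $\Pi_1'\cup\dots\cup\Pi_j'$ has no point in $[-1,1]$.

On $A_j$ with $j\ge1$, the function $f_j$ is non-negative and Lipschitz, and on $[0,\tau_j+w_j]$ it is a positive multiple of $\chi((x-\tau_j)/w_j)$. Hence for all $j\ge0$, on $A_j$ we have $f_j\in\mathcal M_q^+$ with change point $\tau_j$. At stage $j$ we use

$$F_{j,n}(\mathbf y)=E[I_{A_j}p(\tau_j)]-\mathbb P\big(A_j,\ |\hat\vartheta_n[f_j,\mathbf y]-\tau_j|\le\delta\big).$$

This sequence is regular. Its upper limit is non-positive on admissible lists, by Fatou's lemma and because the estimator attains $p$.

*Step 3: comparison.* Fix $n\ge\max_jn_j$ and let $\tilde\vartheta=\hat\vartheta_n[f_N,\mathbf z_N]$. For each $j$, the same data arise from the signal $f_j$ and the list $\mathbf z_N$ extended by the layers $(Z_k(i/n))_i$ with $k>j$. These layers are independent of $f_j$, $A_j$ and $\tau_j$. By (A.3),

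$$\mathbb P\big(A_j,\ |\tilde\vartheta-\tau_j|\le\delta\big)\ge E[I_{A_j}p(\tau_j)]-\eta,\qquad j=0,\dots,N.$$

On $A_i\cap A_j$ with $i<j$ we have $\tau_i>\tau_j+2\delta$ almost surely. The events on the left are therefore disjoint up to null sets, and their probabilities sum to at most one.

For $j\ge1$, integrating over the position $s$ of the first point of $\Pi_j$ after $-\delta$ gives

$$E[I_{A_j}p(\tau_j)]=\int_0^{\vartheta-2\delta}p(s)\,\lambda e^{-j\lambda(s+3\delta)}e^{-j\lambda\delta}\,ds.$$

Consequently

$$p(\vartheta)+\int_0^{\vartheta-2\delta}p(s)\sum_{j=1}^N\lambda e^{-j\lambda(s+4\delta)}\,ds\le1+(N+1)\eta.$$

Let $\eta\to0$, then $N\to\infty$, then $\lambda\to0$. The sum tends to $1/(s+4\delta)$. Finally let $\delta\to0$. Fatou's lemma gives (4.1).

*Part (b).* Take a grid $a=s_0<\dots<s_K\le1$ with $s_{K-1}\le b<s_K$. For $j<K$, let $p_j$ be the minimum of $p$ on $[s_j,s_{j+1}]\cap[a,b]$, and put

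$$v_j=1-s_j/s_{j+1},\qquad Q_j=1-\sum_{i<j}p_iv_i.$$

Since $v_i\le\log(s_{i+1}/s_i)$, inequality (4.1) at $s_j$ gives $Q_j\ge p_j$. By induction, $Q_j>0$, $\pi_j:=p_j/Q_j\in[0,1]$ and $Q_j=\prod_{i<j}(1-\pi_iv_i)$.

Form $\mathcal A$ by including the cells $(s_j,s_{j+1}]$ independently with probabilities $\pi_j$. For $\vartheta_0\in[s_j,s_{j+1})\cap[a,b]$, Theorem 3.1 and Fatou's lemma give

$$\liminf_n\mathbb P\big(|\hat\vartheta_n^{\mathcal A}-\vartheta_0|\le\delta\big)\ge\pi_j\frac{s_j}{s_{j+1}}\prod_{i<j}(1-\pi_iv_i)=p_j\frac{s_j}{s_{j+1}}.$$

For a fine enough grid this is at least $p(\vartheta_0)-\eta$, by uniform continuity. $\square$

*Corollary 4.2.* The law of $S$ has total mass $p^*(1+\log(b/a))=1$. For $\vartheta_0\in[a,b]$, Theorem 3.1 and Fatou's lemma give the guarantee

$$E\Big[\frac S{\vartheta_0}I\{S\le\vartheta_0\}\Big]=\frac{p^*a+p^*(\vartheta_0-a)}{\vartheta_0}=p^*.$$

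Conversely, (4.1) for $cI_{[a,b]}$ at $\vartheta=b$ reads $c(1+\log(b/a))\le1$. $\square$

### A.5 Proof of Theorem 4.3 and Corollary 4.4

Fix a finite set $\Theta$ of Lebesgue points of $R$ and $\eta\in(0,1)$. We construct a probability measure $\mu$ with

$$\int L(x,\vartheta)\,\mu(dx)\le R(\vartheta)+7\eta\qquad\text{for all }\vartheta\in\Theta. \tag{A.4}$$

This suffices by the finite intersection property, since the probability measures on $[0,1]$ form a weakly compact set and each constraint is weakly closed.

The signal and the error perturbation will both be sums of ramps with iid starting points. The number of signal ramps determines the change point. Ramsey's theorem makes the risk insensitive to the heights of the ramps, and the perturbation hides their number.

*Step 1: starting points of the signal.* Choose $\delta>0$ such that $[\vartheta-\delta,\vartheta+\delta]\subset(0,1)$ for all $\vartheta\in\Theta$, and $|L(x,s)-L(x,s')|\le\eta$ whenever $|s-s'|\le\delta$. Let $T_1,T_2,\dots$ be iid with the law $\nu$ whose density on $[-2,1]$ is proportional to $e^{\lambda s}$. For $\vartheta\in\Theta$ put

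$$J_\vartheta=\lceil e^{\lambda(1-\vartheta)}\rceil,\qquad\tau_\vartheta=\min_{k\le J_\vartheta}T_k.$$

For fixed $y$ and large $\lambda$, the density of $\lambda(\tau_\vartheta-\vartheta)$ at $y$ is

$$\frac{J_\vartheta e^{y-\lambda(1-\vartheta)}}{1-e^{-3\lambda}}\Big(1-\frac{e^{y-\lambda(1-\vartheta)}-e^{-3\lambda}}{1-e^{-3\lambda}}\Big)^{J_\vartheta-1}.$$

As $\lambda\to\infty$ it tends to the density $e^y\exp(-e^y)$, and by Scheffé's lemma it converges in $L^1$. Since $R$ is bounded and $\vartheta$ is a Lebesgue point, we can fix $\lambda$ such that

$$E[R(\tau_\vartheta)I\{|\tau_\vartheta-\vartheta|\le\delta\}]+\mathbb P(|\tau_\vartheta-\vartheta|>\delta)\le R(\vartheta)+\eta,\qquad\vartheta\in\Theta. \tag{A.5}$$

Let $J=\max_{\vartheta\in\Theta}J_\vartheta$.

*Step 2: starting points of the perturbation.* Let $\omega=3/\eta>3$. Let $C$ be uniform on $[1,1+\omega)$, and let $X_1,\dots,X_Q$ be iid with density proportional to $e^{-\lambda s}$ on $[0,\omega)$. All these variables are independent of each other and of the $T_k$. Put

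$$S_k=C-X_k,\qquad B=\{k\le Q:S_k\in[-2,1]\},\qquad\Gamma=\{C<\omega-2\}.$$

Then $\mathbb P(\Gamma)=1-\eta$, and on $\Gamma$ we have $[-2,1]\subset(C-\omega,C]$. Given $C$ and $B$, on $\Gamma$ the points $S_k$ with $k\in B$ are iid with law $\nu$. In particular, their law does not depend on $C$.

Given $C$, on $\Gamma$ the number $|B|$ is binomial, with a success probability in $(0,1)$ that does not depend on $Q$. By unimodality, the total variation distance between a binomial law and its shift by one equals its largest point probability. This tends to zero as $Q\to\infty$. By dominated convergence we can fix $Q$ such that

$$d_{TV}\big(\mathcal L(|B|+l\mid\Gamma),\ \mathcal L(|B|\mid\Gamma)\big)\le\eta,\qquad l=1,\dots,J. \tag{A.6}$$

*Step 3: the number of heights.* Apply the finite theorem of Ramsey (1930) successively to subsets of size $1,\dots,J+Q$. It gives an $N$ with the following property. For every colouring of the subsets of $\{1,\dots,N\}$ with $(\lfloor1/\eta\rfloor+1)^{|\Theta|}$ colours, there is a set $H$ of size $J+Q$ such that the colour of $A\subset H$ depends only on $|A|$.

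*Step 4: the heights.* Let $\phi(x)=x^q$ on $[0,1]$, $\phi(x)=-(x-1)^q$ on $(1,2]$, and $\phi=0$ elsewhere. Then $|\phi|\le1$ and $\int\phi=0$. We run the iteration of Section A.3 with this $N$, writing

$$f_A(x)=\sum_{k\in A}u_k\phi(x-T_k),\qquad D_n(\vartheta,A,\mathbf y)=E\big[L(\hat\vartheta_n[f_A,\mathbf y],\vartheta)\big].$$

If $\min_{k\in A}T_k>0$, then almost surely $f_A$ restricted to $[0,1]$ lies in $\mathcal M_q^\cup$, and this minimum is its change point. For $|A|=J_\vartheta$ and admissible $\mathbf y$, the assumption on the estimator, the reverse Fatou lemma, the choice of $\delta$ and (A.5) give

$$\limsup_nD_n(\vartheta,A,\mathbf y)\le R(\vartheta)+2\eta.$$

At stage $j$ we may therefore use

$$F_{j,n}(\mathbf y)=\max\big\{D_n(\vartheta,A,\mathbf y)-R(\vartheta)-2\eta:\ \vartheta\in\Theta,\ A\subset\{1,\dots,j\},\ |A|=J_\vartheta\big\},$$

with $F_{j,n}=0$ if the set is empty.

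Now fix $n\ge\max_jn_j$. Colour each $A\subset\{1,\dots,N\}$ by the vector $(\lfloor D_n(\vartheta,A,\mathbf z_N)/\eta\rfloor)_{\vartheta\in\Theta}$. Let $H=\{h_1<\dots<h_{J+Q}\}$ be the set from Step 3, and let $H_l=\{h_1,\dots,h_l\}$. Then

$$|D_n(\vartheta,A,\mathbf z_N)-D_n(\vartheta,H_{|A|},\mathbf z_N)|\le\eta\qquad\text{for all }A\subset H,\ \vartheta\in\Theta. \tag{A.7}$$

*Step 5: the perturbation.* Define

$$Z(x)=\sum_{k=1}^Qu_{h_{J+k}}\sum_{l\in\mathbb Z}\phi(x-S_k-l\omega).$$

Given the $X_k$, this is an $\omega$-periodic function with mean zero, shifted by the uniform phase $C$. Hence $(Z(i/n))_i$ is stationary and centered. Since $\omega>2$, it is bounded by $\sum_{k=h_J+1}^Nu_k$.

Let $\zeta$ be the layer that Lemma A.3 gives for this sequence. By (A.3) with $j=h_J$,

$$D_n\big(\vartheta,H_{J_\vartheta},(\mathbf z_N,\zeta)\big)\le R(\vartheta)+3\eta,\qquad\vartheta\in\Theta.$$

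Replacing $\zeta$ by $(Z(i/n))_i$ changes the expectation by at most $\eta$, and so does conditioning on $\Gamma$. Thus

$$E\big[L(\hat\vartheta_n[f_{H_{J_\vartheta}}+Z,\mathbf z_N],\vartheta)\mid\Gamma\big]\le R(\vartheta)+5\eta. \tag{A.8}$$

*Step 6: comparison.* Only ramps starting in $[-2,1]$ affect $[0,1]$. On $\Gamma$, no point $S_k+l\omega$ with $l\ne0$ lies in $[-2,1]$. By Step 2, given $C$ and $B$, on $\Gamma$ the function $f_{H_{J_\vartheta}}+Z$ therefore has the same law on $[0,1]$ as $f_A$, where

$$A=H_{J_\vartheta}\cup\{h_{J+k}:k\in B\}.$$

This is a subset of $H$ of size $J_\vartheta+|B|$. Combining (A.8) with (A.7), and then with (A.6), we obtain

$$E\big[D_n(\vartheta,H_{|B|},\mathbf z_N)\mid\Gamma\big]\le R(\vartheta)+7\eta,\qquad\vartheta\in\Theta.$$

The left side equals $\int L(x,\vartheta)\,\mu(dx)$ for

$$\mu=\sum_{l=0}^Q\mathbb P(|B|=l\mid\Gamma)\,\mathcal L\big(\hat\vartheta_n[f_{H_l},\mathbf z_N]\big).$$

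This measure does not depend on $\vartheta$, which proves (A.4). $\square$

*Corollary 4.4.* For (a), let $p$ be attained. The assumption of Theorem 4.3 then holds with $L(x,\vartheta)=\min(1,|x-\vartheta|/\delta)$ and $R=1-p$. Hence $p(\vartheta)\le\mu([\vartheta-\delta,\vartheta+\delta])$ almost everywhere. Integration gives $\int_0^1p(\vartheta)\,d\vartheta\le2\delta$, and $\delta>0$ is arbitrary.

For (b), let $R_0$ be the double supremum for a given estimator. Apply Theorem 4.3 with $L(x,\vartheta)=|x-\vartheta|$, $R=R_0$ on $[a,b]$ and $R=1$ elsewhere. Then $\int|x-\vartheta|\,\mu(dx)\le R_0$ on $(a,b)$, and by continuity also at $a$ and $b$. Adding the two endpoint inequalities gives $b-a\le2R_0$. The constant estimator $(a+b)/2$ achieves equality. $\square$
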